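# The Cost of Diagnosing Stalled Harness Self-Evolution with Small Additive Modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-evolving agent can stop improving because it no longer generates useful harness modifications, or because its evaluation budget is too small to recognize them. We determine how many agent runs are needed to tell these causes apart. In our model, modifications have i.i.d. effects of size at most $\gamma$, can be assembled into one harness, and add on a latent scale. Our procedures allow any smooth relation with positive slope between this scale and expected reward. Our lower bounds use pass/fail rewards with a probit relation and hold for all adaptive procedures.

Suppose that the average modification is harmful, and let $\gamma\to0$. With $o(\gamma^{-2}/\log(1/\gamma))$ runs, reliable adoption does no better than guessing. Diagnosis is polynomially cheaper. For each $k\ge2$, the $k$th moment of the effect distribution becomes measurable at $\gamma^{-2+1/(k-1)}$ runs, and nothing further is learned until the next threshold. The thresholds are sharp up to a factor $\log^{1/4}(1/\gamma)$. They determine the narrowest attainable confidence intervals for reachability between thresholds, and the minimax cost of deciding whether useful modifications remain. The lower bounds rest on a dimension-free total-variation bound for adaptive Gaussian linear measurements under priors with matching moments.

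## 1 Introduction

Self-evolving agents rewrite the prompts, tools, and code around a fixed language model. STOP (Zelikman et al., 2024) and DGM (Zhang et al., 2025) showed that such changes can raise task performance. Cai et al. (2026) study when a change can be adopted reliably, and identify two reasons why reliable evolution stalls. The generator may rarely produce a useful modification, or validation may lack the evidence to accept one. The first calls for a different generator and the second for a larger budget.

To separate these causes, Cai et al. estimate *reachability*, the probability of generating a qualified modification. They sample candidates and evaluate each one accurately enough to classify it. Their DS-1000 audit uses 48,720 runs, and they leave the allocation between generation and evaluation open. This approach has a basic difficulty. Classifying an effect of size $\gamma$ takes order $\gamma^{-2}$ runs, which is also the cost of validating it. Adaptive allocation among individual candidates does not remove this cost (Lee and Valiant, 2021).

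Can a system learn that useful modifications exist while it is still unable to validate any? We show that it can, by evaluating many modifications in one harness, and we determine how much it can learn. We assume small i.i.d. effects that add on a latent scale. The lower bounds also assume probit pass/fail rewards. Define

$$
B_1=\gamma^{-2/3},\qquad B_k=\gamma^{-2+1/(k-1)}\quad(k\ge2). \tag{1}
$$

A budget well above $B_k$ reveals the first $k$ moments of the effect distribution (Theorem 2). Slightly below $B_{k+1}$, no adaptive procedure distinguishes two distributions that share these moments and have negative mean (Theorem 3). Every $B_k$ is polynomially smaller than the budget needed for reliable adoption from such a generator (Theorem 1).

These results give asymptotically optimal reachability intervals (Theorem 5). They also give the cost of diagnosis (Theorem 6). For fixed $\lambda$ and $p$, consider deciding whether no modification helps or at least a fraction $p$ have effect at least $\lambda\gamma$. The cost is $B_k$, up to a factor $\log^{1/4}(1/\gamma)$, where $k$ is the least degree at which the Chebyshev polynomial satisfies $T_k(1+2\lambda)>2/p-1$.

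## 2 Reliable Adoption of Assembled Modifications

### 2.1 Generation and Evaluation Process

Fix the current agent $A$ and the user-task distribution $\mathcal D$. Write $V(A,t)$ for the expected reward on task $t$, and $J(A)=\mathbb E_{t\sim\mathcal D}V(A,t)$. Rewards lie in $[0,1]$.

A *generation run* returns a new modification. For a finite set $S$ of generated modifications, $A_S$ is the agent obtained by applying all of them. An *evaluation run* executes one $A_S$ on one task, with fresh randomness, and returns its reward.

**Assumption 1 (Small additive effects).** Modification $i$ has a hidden effect $\gamma Y_i$, where the $Y_i$ are i.i.d. with law $\nu$ on $[-1,1]$, and

$$
J(A_S)=F(\theta_S),\qquad \theta_S=\gamma\sum_{i\in S}Y_i .
$$

The function $F$ is twice continuously differentiable, with $F'>0$ and $F'(0)=1$.

Thus one modification changes expected reward by $\gamma Y_i+O(\gamma^2)$. Our procedures know $\gamma$, know neither $F$ nor $\nu$, and draw a fresh task from $\mathcal D$ for every evaluation. The lower bounds use the following special case, the normal-ogive model of item response theory. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

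**Assumption 2 (Probit rewards).** Assumption 1 holds, rewards are binary, and

$$
V(A_S,t)=\Phi\bigl(d(t)+\alpha\theta_S\bigr),
$$

where $|d(t)|\le d_0<\infty$ and $\alpha=1/\mathbb E_{t\sim\mathcal D}\,\varphi(d(t))$.

A *procedure with budget $B$* makes at most $B$ runs of the two kinds. It may randomize and choose every run adaptively. Its only evidence about the effects consists of the returned rewards. In the lower bounds, it may also know $d$ and choose the tasks. We write $\mathbb P_\nu$ for the law of its transcript.

Limits are taken as $\gamma\to0$, with $B=B(\gamma)$ and with $F$, $d$, $\nu$, and $k$ fixed unless stated otherwise. Put

$$
m_j(\nu)=\int y^j\,\nu(dy),\qquad \ell_\gamma=\log^{1/4}(1/\gamma).
$$

### 2.2 When Self-Evolution Stalls

A procedure may end by adopting one assembly. Following Cai et al., it is *level-$\beta$* if the probability of adopting an $A_S$ with $J(A_S)\le J(A)$ is at most $\beta$.

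**Theorem 1 (Budget for reliable adoption).** *Fix $\beta\in(0,1)$.*

*(i) Suppose that Assumption 2 holds, $m_1(\nu)<0$, and $B\gamma^2\log(1/\gamma)\to0$. Let $q=\sup_{j\ge1}\mathbb P(Y_1+\dots+Y_j>0)$. Then $q<1$, and every level-$\beta$ procedure adopts with probability at most $\beta/(1-q)+o(1)$.*

*(ii) Suppose that Assumption 1 holds, $\nu((0,1])>0$, and $B\gamma^2\to\infty$. Some level-$\beta$ procedure adopts with probability tending to one, and its gain converges in probability to $F(\mathbb E\max\{Y_1,0\})-F(0)>0$.*

The bound in (i) is what a rule knowing $\nu$ obtains by adopting an unevaluated assembly at random. Around $\gamma^{-2}$ runs, the system therefore passes from guessing to a gain of constant order. Whether this budget is worth spending depends on the positive part of $\nu$, which a diagnosis should reveal. Appendices C and A prove parts (i) and (ii), respectively.

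## 3 Evidence Available during a Stall

### 3.1 Estimating Moments

A *voting round* on $N$ modifications consists of an odd number $n$ of evaluation runs. In each run, draw independent uniform signs $\epsilon_1,\dots,\epsilon_N$ and evaluate the assembly $\{i:\epsilon_i=1\}$. Set $R=1$ with probability equal to the reward, and $R=-1$ otherwise. Modification $i$ receives the vote $\epsilon_iR$. Its *label* is the majority of its $n$ votes.

Define

$$
c_n=n\binom{n-1}{(n-1)/2}2^{-(n-1)}\asymp\sqrt n .
$$

**Procedure 1 (Parity assembly).**

1. Generate $N$ modifications and perform $k-1$ independent voting rounds.
2. For each $j\le k$, let $\pi_i^{(j)}$ be the product of the first $j-1$ labels of modification $i$. The empty product is $1$.
3. Evaluate each of the assemblies $\{i:\pi_i^{(j)}=1\}$ and $\{i:\pi_i^{(j)}=-1\}$ with $n$ runs. Let $\widehat D_j$ be the first mean reward minus the second.
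4. Return $\widehat m_j=\widehat D_j/\bigl(N\gamma(c_n\gamma)^{j-1}\bigr)$ for $j\le k$.

During a stall, a label is almost a fair coin, with a small bias proportional to $Y_i$. A product of $j-1$ labels has bias proportional to $Y_i^{j-1}$. Step 3 supplies one more factor of $Y_i$ and adds the $N$ weak signals before evaluation noise enters.

**Theorem 2 (Moments above the threshold).** *Suppose that Assumption 1 holds, $k\ge1$, and $B/B_k\to\infty$. Put $\omega=\min\{B/B_k,\log(1/\gamma)\}$. With $N$ and $n$ chosen from $(\gamma,B,k)$, Procedure 1 uses at most $B$ runs for small $\gamma$, and*

$$
\sup_\nu\ \max_{j\le k}\ \mathbb E_\nu\bigl|\widehat m_j-m_j(\nu)\bigr|=O(\omega^{-1/4})\to0 .
$$

Appendix A gives the parameters and the proof.

### 3.2 Limits of Adaptive Evaluation

**Theorem 3 (No further information below the next threshold).** *Suppose that Assumption 2 holds. Let $k\ge0$, and let $\nu,\nu'$ have the same first $k$ moments. If $k\ge2$, suppose that their common mean is negative. If $B\ell_\gamma/B_{k+1}\to0$, then*

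$$
\operatorname{TV}(\mathbb P_\nu,\mathbb P_{\nu'})\to0
$$

*uniformly over all procedures with budget $B$.*

The proof in Appendix C has two parts. First, assemblies much larger than $1/\gamma$ almost always fail, even when selected adaptively. Second, the remaining runs are functions of Gaussian linear measurements, to which the following bound applies.

An *adaptive design* observes

$$
O_r=\langle x_r,Y\rangle+\zeta_r,\qquad r=1,\dots,B .
$$

Here $Y\in\mathbb R^N$, the $\zeta_r$ are independent standard normal variables, and $x_r$ is a measurable function of earlier observations and an independent seed. The design is *$(s,\mathcal E)$-bounded* if, along every observation sequence,

$$
\max_i\sum_r x_{ri}^2\le s,\qquad \sum_r\|x_r\|^2\le\mathcal E .
$$

**Theorem 4 (Adaptive moment matching).** *Let $\nu,\nu'$ be laws on $[-1,1]$ with the same first $k\ge1$ moments. There is a constant $C$, depending only on $k$ and those moments, with the following property. For every $(s,\mathcal E)$-bounded adaptive design with $s\le1/16$, the transcript laws under $Y\sim\nu^{\otimes N}$ and $Y\sim\nu'^{\otimes N}$ are within total variation*

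$$
C\sqrt{\mathcal E\,s^{k-1}} .
$$

The bound does not otherwise depend on $N$ or $B$, and the laws may be discrete. For $\mathcal E=Ns$ it is of order $\sqrt{Ns^k}$. Replacing coordinates one at a time gives only $Ns^{(k+1)/2}$, which misses $B_{k+1}$ by a power of $\gamma$ for every $k\ge2$. Appendix B proves the theorem by bounding the contributions of all coordinates together.

## 4 Diagnosing the Source of a Stall

### 4.1 Optimal Reachability Intervals

Cai et al. call a modification qualified if its failure-task contribution is large enough and its retained-task change is small enough. Under Assumption 2, both quantities increase with $Y_i$ on $(0,1]$, and the first is nonpositive when $Y_i\le0$. Reachability for any of their targets is therefore $\nu(I)$ for an interval $I\subseteq(0,1]$.

For a Borel set $I$, let $\underline P_k(I)$ and $\overline P_k(I)$ be the infimum and supremum of $\nu'(I)$ over laws $\nu'$ on $[-1,1]$ having the same first $k$ moments as $\nu$. These are the classical Chebyshev–Markov bounds (Karlin and Studden, 1966).

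**Theorem 5 (Optimal confidence bounds for reachability).** *Fix $k\ge1$.*

*(i) Suppose that Assumption 1 holds and $B/B_k\to\infty$. Some procedure returns intervals that contain $\nu(I)$ simultaneously for all $I$, with probability tending to one uniformly in $\nu$. If $\nu$ has more than $k$ support points, their endpoints converge in probability to $\underline P_k(I)$ and $\overline P_k(I)$, uniformly in $I$.*

*(ii) Suppose that Assumption 2 holds and $B\ell_\gamma/B_{k+1}\to0$. Fix $I$. Let $[\widehat L,\widehat U]$ be any interval for reachability with asymptotic coverage at least $1-\beta$ under every law. Then, for every $\nu$ with negative mean and every $\varepsilon>0$,*

$$
\liminf_{\gamma\to0}\ \mathbb P_\nu\bigl(\widehat L\le\underline P_k(I)+\varepsilon,\ \ \widehat U\ge\overline P_k(I)-\varepsilon\bigr)\ge1-2\beta .
$$

For laws covered by both parts, the attainable precision improves in steps. For example, every budget $\gamma^{-a}$ with $1<a<3/2$ gives the same limiting interval, determined by the mean and variance. Appendix D gives the proof.

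### 4.2 The Cost of Diagnosis

For $\lambda,p\in(0,1]$, consider two explanations of a stall:

$$
H_{\rm gen}:\ \nu((0,1])=0,\qquad\qquad H_{\rm val}:\ \nu([\lambda,1])\ge p .
$$

Under $H_{\rm gen}$, no assembly improves the agent. Under $H_{\rm val}$, Theorem 1(ii) gives a limiting gain of at least $F(p\lambda)-F(0)$ once the budget is large enough. The *diagnosis error* of a test is the sum of its worst-case error probabilities under the two hypotheses. Guessing has diagnosis error one.

**Theorem 6 (Minimax cost of diagnosis).** *Fix $\lambda,p\in(0,1]$. Let $T_j$ be the Chebyshev polynomial of the first kind of degree $j$, and put*

$$
k=\min\{j\ge1:\ T_j(1+2\lambda)>2/p-1\}.
$$

*(i) Under Assumption 1, if $B/B_k\to\infty$, some procedure has diagnosis error tending to zero.*

*(ii) Under Assumption 2, if $B\ell_\gamma/B_k\to0$, every procedure has diagnosis error at least $1-o(1)$.*

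Table 1 lists the first cases. Evaluating one modification at a time requires order $\gamma^{-2}$ runs in every row.

**Table 1. Cost of diagnosis for $\lambda=1/2$, up to the factor $\ell_\gamma$.**

| Reachability | $k$ | Runs |
|---|---|---|
| $2/3<p\le1$ | 1 | $\gamma^{-2/3}$ |
| $1/4<p\le2/3$ | 2 | $\gamma^{-1}$ |
| $2/27<p\le1/4$ | 3 | $\gamma^{-3/2}$ |
| $1/49<p\le2/27$ | 4 | $\gamma^{-5/3}$ |

Assembly also gives a polynomial saving when useful modifications become rare.

**Proposition 1 (Rare improvements).** *Fix $\lambda\in(0,1]$ and $a,b>0$. Let $p=\gamma^b$ and $B=\lfloor\gamma^{-a}\rfloor$.*

*(i) Under Assumption 1, if $a>\max\{2,1+b\}$, some procedure has diagnosis error tending to zero.*

*(ii) Under Assumption 2, if $a<\max\{2,1+b\}$, every procedure has diagnosis error at least $1-o(1)$.*

*For procedures that evaluate at most one modification per run, the conclusion of (ii) holds under Assumption 2 for any $p$ and $B$ with $Bp\gamma^2\to0$.*

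Appendix D proves Theorem 6 and Proposition 1.

## 5 Related Work

**Reliable self-evolution.** The diagnosis question, reachability, and level-$\beta$ adoption come from Cai et al. (2026). They also define assemblies, which they use to produce further candidates. We use assemblies to measure the generator. Yin et al. (2026) stop evolution by monitoring whether the expected proposal gain stays above a threshold. That mean can be negative while substantial improvement remains available.

**Estimating a population of effects.** Lee and Valiant (2021) estimate the fraction $\rho$ of positively biased coins, with bias gap $\Delta$, to error $\varepsilon$. They show that $\Theta(\rho\varepsilon^{-2}\Delta^{-2})$ adaptive flips are necessary and sufficient at constant confidence. Brennan et al. (2020) show that counting non-null effects can be cheaper than identifying them. Tian et al. (2017) recover a population of parameters from its moments. In these models each observation concerns one member of the population, so effects of size $\gamma$ are invisible with $o(\gamma^{-2})$ observations.

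**Pooled and adaptive measurements.** Voting rounds are a form of random balance experimentation (Satterthwaite, 1959). Dicker (2014) and Kong and Valiant (2018) estimate the signal strength of a regression, a second moment, from too few samples to learn its coefficients. Kong and Valiant (2017) obtain moment-dependent sample exponents for covariance spectra. Arias-Castro et al. (2013) prove lower bounds for recovering sparse vectors from adaptive measurements. To our knowledge, matching thresholds for every moment under adaptive designs, and Theorem 4, are new.

**Moment matching.** Lower bounds from priors with equal moments go back to Lepski et al. (1999). Our Chebyshev construction is a standard one, related to that of Wu and Yang (2019). Coordinate replacement is Lindeberg's method (see Chatterjee, 2006). Heat-flow interpolation and Gaussian innovations are also standard. Our contribution is to combine them with a martingale bound that survives adaptive choice of the measurements.

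## 6 Limitations

Additivity is a substantive assumption, since Procedure 1 can assemble close to $1/\gamma$ modifications. The model excludes conflicting edits and occasional large regressions. Each modification has one scalar effect, so it does not describe trade-offs between task groups. The lower bounds do not cover evidence obtained by reading code or execution traces.

The results are asymptotic in the effect size, with the current reward fixed away from zero and one. Constants depend on $k$ and, in the lower bounds, on the shared moments. We have not removed the factor $\ell_\gamma$, and we report no experiments.

## 7 Conclusion and Future Work

With small additive effects, a stalled system can establish that improvements exist at polynomially lower cost than adopting one. In the probit model with a harmful average modification, its evidence consists of finitely many moments, and the budget exponent determines how many. Future work can study effects that differ across task groups, bounded interactions between modifications, and generators that mix several effect scales.

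## Appendix A. Voting Rounds and Moment Estimation

Constants in this appendix depend only on $F$ and $k$. Consider a voting round with $N\gamma\le1$, and condition on $Y$. Different runs are then i.i.d. Let $\theta'$ be the total effect of the included modifications other than $i$. The mean vote for $i$ is

$$
u_i=\mathbb E[\epsilon_iR\mid Y]=\mathbb E\bigl[F(\theta'+\gamma Y_i)-F(\theta')\mid Y\bigr].
$$

Both arguments of $F$ lie in $[-N\gamma,N\gamma]$. The mean value theorem gives

$$
u_i=\gamma Y_if_i,\qquad f_i\ge f_*:=\min_{[-1,1]}F'>0,\qquad f_i=1+O(N\gamma). \tag{2}
$$

**Proof of Theorem 1(ii).** Take $N=\lfloor1/\gamma\rfloor$, and let $n$ be the largest odd integer at most $B/4$. Perform one voting round, and let $S$ contain the modifications with label $1$. By (2) and Hoeffding's inequality, the label of a nonzero $Y_i$ has the wrong sign with conditional probability at most $\exp(-f_*^2n\gamma^2Y_i^2/2)$. Hence

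$$
\mathbb E\Bigl|\theta_S-\gamma\sum_i\max\{Y_i,0\}\Bigr|\le\sup_{y\ge0}\,y\,e^{-f_*^2n\gamma^2y^2/2}\to0 .
$$

By the law of large numbers, $\theta_S\to\mathbb E\max\{Y_1,0\}$ in probability.

Evaluate $A_S$ and $A$ with $n$ fresh runs each. Adopt if the difference of mean rewards exceeds $\sqrt{\log(1/\beta)/n}$. Hoeffding's inequality makes this rule level-$\beta$. The true gain has a positive limit, so the rule adopts with probability tending to one. The cost is $N+3n\le B$ for small $\gamma$. ∎

**Proof of Theorem 2.** Put $s=n\gamma^2$, and suppose that $s\le1$ and $N\gamma\le1$. Fix $j\le k$ and abbreviate $\pi_i=\pi_i^{(j)}$.

*Means of the labels.* As a function of the mean vote $u$, the expected majority vanishes at zero and has derivative $c_n(1-u^2)^{(n-1)/2}$. By (2) and conditional independence of the rounds,

$$
\mathbb E[\pi_i\mid Y]=(c_n\gamma Y_i)^{j-1}\bigl(1+O(N\gamma+s)\bigr).
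$$

*Covariances.* For $i\ne i'$, the product of the two votes in one run is $\epsilon_i\epsilon_{i'}$, which has mean zero. Their joint mass function on $\{\pm1\}^2$ is therefore $(1+u_iv+u_{i'}v')/4$. It differs from the product of its marginals by $|u_iu_{i'}|/4$ at each point. The Kullback–Leibler divergence from that product is at most the $\chi^2$ divergence, which is $O(\gamma^4)$.

Summing over the voting runs and applying Pinsker's inequality gives

$$
|\operatorname{Cov}(\pi_i,\pi_{i'}\mid Y)|=O(\sqrt n\,\gamma^2)=O(\gamma).
$$

Thus $\operatorname{Var}(\sum_i\pi_iY_i\mid Y)\le N+O(N^2\gamma)=O(N)$. For $U=\sum_i\pi_iY_i/\bigl(N(c_n\gamma)^{j-1}\bigr)$, we obtain

$$
\mathbb E[U\mid Y]=\frac1N\sum_iY_i^j+O(N\gamma+s),\qquad \operatorname{Var}(U\mid Y)=O\Bigl(\frac1{Ns^{j-1}}\Bigr).
$$

*Final evaluation.* The latent scores of the two assemblies differ by $\gamma\sum_i\pi_iY_i$. Given $Y$ and the labels, $\widehat m_j$ therefore has mean $U(1+O(N\gamma))$ and variance $O(1/(N^2s^j))$. The empirical moment $N^{-1}\sum_iY_i^j$ has standard deviation at most $N^{-1/2}$. Combining these bounds,

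$$
\mathbb E|\widehat m_j-m_j(\nu)|=O\Bigl(N\gamma+s+(Ns^{j-1})^{-1/2}+(N^2s^j)^{-1/2}\Bigr). \tag{3}
$$

*Parameters.* Let $n$ be the largest odd integer at most $\omega B_k/(6k)$.

If $k\ge2$, take $N=\lfloor\omega^{-1/2}/\gamma\rfloor$. Then $s\asymp\omega\gamma^{1/(k-1)}$ and $Ns^{k-1}\asymp\omega^{k-3/2}\ge\omega^{1/2}$. For $j\le k$, we have $Ns^{j-1}\ge Ns^{k-1}$ and $N^2s^j\ge(Ns^{k-1})^2$.

If $k=1$, take $N=n$, so that $N^2s\asymp\omega^3$.

Since $\omega\le\log(1/\gamma)$, the bound (3) is $O(\omega^{-1/4})$ in both cases. The cost is at most $N+3kn\le B$ for small $\gamma$. ∎

## Appendix B. Adaptive Moment Matching

It suffices to treat each value of the seed, so assume that the design is deterministic. Fix a measurable set $\mathcal A\subseteq\mathbb R^B$. For $y\in\mathbb R^N$, define

$$
g(y)=\mathbb P(O\in\mathcal A\mid Y=y),\qquad g_\sigma(y)=\mathbb E\,g(y+\sigma G),\quad G\sim N(0,I_N).
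$$

The function $g$ is bounded, and it is continuous by Scheffé's lemma.

### B.1 A joint bound on Taylor coefficients

**Lemma 1.** *Let the design be $(s,\mathcal E)$-bounded, and let $\sigma>0$. For every $y$, $i$, and $|h|<s^{-1/2}$,*

$$
g_\sigma(y+he_i)=\sum_{j\ge0}b_{ij}(y)h^j,\qquad |b_{ij}(y)|\le s^{j/2}.
$$

*For every $j\ge2$ and $w\in\mathbb R^N$,*

$$
\Bigl|\sum_iw_ib_{ij}(y)\Bigr|\le\frac{\|w\|_\infty}{\sigma}\sqrt{\mathcal E\,s^{j-2}} . \tag{4}
$$

**Proof.** *Innovations.* Let $p_y$ be the transcript density when the measured vector is $y+\sigma G$. An observation sequence $o$ determines a matrix $X$ with rows $x_r$. Integrating over $G$ with $o$ fixed shows that $p_y(o)$ equals the density of $N(Xy,I+\sigma^2XX^\top)$ at $o$.

Write $I+\sigma^2XX^\top=LL^\top$, with $L$ lower triangular and with positive diagonal. Put $\widetilde X=L^{-1}X$ and $\eta=L^{-1}(o-Xy)$. Then

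$$
p_y(o)=\prod_{r=1}^B L_{rr}^{-1}\varphi(\eta_r). \tag{5}
$$

The leading $r\times r$ block of $L$ and the row $\widetilde x_r$ depend only on $x_1,\dots,x_r$, hence only on $o_1,\dots,o_{r-1}$. Also, $\eta_r$ equals $o_r/L_{rr}$ plus a function of these earlier observations. It follows from (5) that the $\eta_r$ are independent standard normal variables under $p_y$. Moreover, $\widetilde x_r$ is a function of $\eta_1,\dots,\eta_{r-1}$.

The matrix

$$
\Gamma=\sum_r\widetilde x_r\widetilde x_r^\top=X^\top(I+\sigma^2XX^\top)^{-1}X
$$

satisfies $\Gamma\preceq X^\top X$. Its eigenvalues have the form $z/(1+\sigma^2z)$ with $z\ge0$. Along every sequence, therefore,

$$
\Gamma_{ii}\le s,\qquad \operatorname{tr}\Gamma\le\mathcal E,\qquad \Gamma\preceq\sigma^{-2}I . \tag{6}
$$

*Expansion.* Realize $\eta_r=W_r-W_{r-1}$ for a Brownian motion $W$, and put $\widetilde x(u)=\widetilde x_{\lceil u\rceil}$. This process is bounded and predictable. Define square-integrable martingales by

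$$
H_{i0}=1,\qquad H_{ij}(u)=\int_0^uH_{i,j-1}(v)\,\widetilde x_i(v)\,dW_v .
$$

By (5) and the Hermite expansion of the stochastic exponential (Revuz and Yor, 1999, Chapter IV),

$$
\frac{p_{y+he_i}}{p_y}=\exp\Bigl(hH_{i1}(B)-\frac{h^2}{2}\Gamma_{ii}\Bigr)=\sum_{j\ge0}h^jH_{ij}(B). \tag{7}
$$

*Martingale bound.* Fix $w$ and $j\ge1$. Let $Z(u)$ be the vector martingale with entries $w_iH_{i,j-1}(u)$. Since $\widetilde x(u)$ is known at time $u$, the variable $\langle\widetilde x(u),Z(u)\rangle$ is the conditional expectation of $\langle\widetilde x(u),Z(B)\rangle$ at that time. The Itô isometry and Jensen's inequality give

$$
\begin{aligned}
\mathbb E\Bigl(\sum_iw_iH_{ij}(B)\Bigr)^2
&=\mathbb E\int_0^B\langle\widetilde x(u),Z(u)\rangle^2du\\
&\le\mathbb E\int_0^B\langle\widetilde x(u),Z(B)\rangle^2du
=\mathbb E\bigl[Z(B)^\top\Gamma Z(B)\bigr].
\end{aligned}\tag{8}
$$

Taking $w=e_i$ gives $\mathbb EH_{ij}(B)^2\le s\,\mathbb EH_{i,j-1}(B)^2$. Since $\mathbb EH_{i1}(B)^2=\mathbb E\Gamma_{ii}$, induction yields

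$$
\mathbb EH_{ij}(B)^2\le s^{j-1}\,\mathbb E\Gamma_{ii}\le s^j .
$$

For general $w$ and $j\ge2$, (6) and (8) now give

$$
\mathbb E\Bigl(\sum_iw_iH_{ij}(B)\Bigr)^2\le\frac{\|w\|_\infty^2}{\sigma^2}\sum_i\mathbb EH_{i,j-1}(B)^2\le\frac{\|w\|_\infty^2}{\sigma^2}\,s^{j-2}\mathcal E .
$$

The series (7) converges in $L^2$ for $|h|<s^{-1/2}$. Set $b_{ij}(y)=\mathbb E[\mathbf 1_{\{O\in\mathcal A\}}H_{ij}(B)]$. Both bounds follow from the Cauchy–Schwarz inequality. ∎

### B.2 Adding a Gaussian component while preserving moments

Lemma 1 needs a Gaussian component, which $\nu$ does not have. We introduce one gradually. Let $\mathcal M_k\subset\mathbb R^k$ be the convex set of vectors $\mathbf m(\nu)=(m_1(\nu),\dots,m_k(\nu))$ arising from laws on $[-1,1]$.

**Lemma 2.** *A boundary point of $\mathcal M_k$ is the moment vector of at most one law, and that law has at most $k$ support points.*

**Proof.** A supporting hyperplane gives a nonconstant polynomial of degree at most $k$ that is nonnegative on $[-1,1]$ and has integral zero under every representing law. Each such law is supported on its at most $k$ roots. The weights are determined by a Vandermonde system. ∎

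**Lemma 3.** *Let $\mathbf m=\mathbf m(\nu)$ lie in the interior of $\mathcal M_k$. There are $c>0$ and laws $\rho_\tau$ on $[-1,1]$, polynomial in $\tau\in[0,1]$, such that:*

1. *$\rho_0=\nu$;*
2. *$\rho_\tau*N(0,c\tau)$ has first $k$ moments $\mathbf m$ for every $\tau$;*
3. *$c$, $\rho_1$, and a uniform bound on the total variation norm of $\dot\rho_\tau$ depend only on $\mathbf m$.*

**Proof.** Choose a simplex in $\mathcal M_k$ containing $\mathbf m$ in its interior, and a representing law for each vertex. Barycentric coordinates define an affine map $\mathbf z\mapsto\mu_{\mathbf z}$ from the simplex to laws with moment vector $\mathbf z$.

On polynomials of degree at most $k$, convolution with $N(0,u)$ is the invertible operator $e^{u\partial^2/2}$. Define $\mathbf z(u)$ by

$$
z_j(u)=\int e^{-u\partial^2/2}x^j\,\nu(dx),\qquad j\le k .
$$

This vector is polynomial in $u$, depends only on $\mathbf m$, and equals $\mathbf m$ at $u=0$. Convolving a law with moments $\mathbf z(u)$ with $N(0,u)$ gives moments $\mathbf m$.

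The vector $\mathbf v(\tau)=\mathbf m+(\mathbf z(c\tau)-\mathbf m)/\tau$ is polynomial in $\tau$ and lies within $O(c)$ of $\mathbf m$ on $[0,1]$. Choose $c$ so that it stays in the simplex, and set

$$
\rho_\tau=(1-\tau)\nu+\tau\mu_{\mathbf v(\tau)} .
$$

This law has moment vector $\mathbf z(c\tau)$, and all three properties follow. ∎

### B.3 Proof of Theorem 4

We may assume that $\nu\ne\nu'$. By Lemma 2, their common moment vector is interior. Take the path of Lemma 3 starting at $\nu$, and define

$$
\psi(\tau)=\int g_{\sqrt{c\tau}}\ d\rho_\tau^{\otimes N},\qquad
\Lambda_\tau f=\frac c2\int f''\,d\rho_\tau+\int f\,d\dot\rho_\tau .
$$

The function $\psi$ is continuous on $[0,1]$. For $\tau>0$, write $\sigma=\sqrt{c\tau}$. The heat equation and the product rule give

$$
\psi'(\tau)=\int\sum_{i=1}^N\Lambda_\tau\Bigl(x\mapsto g_\sigma\bigl(y+(x-y_i)e_i\bigr)\Bigr)\,\rho_\tau^{\otimes N}(dy). \tag{9}
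$$

For a polynomial $Q$ of degree at most $k$, the integral $\int e^{c\tau\partial^2/2}Q\,d\rho_\tau$ is constant in $\tau$. Its derivative is $\Lambda_\tau(e^{c\tau\partial^2/2}Q)$. The heat operator is invertible on these polynomials, so $\Lambda_\tau$ annihilates all of them.

Put $w_j(z)=\Lambda_\tau\bigl((\cdot-z)^j\bigr)$ for $z\in[-1,1]$. Then $w_j=0$ for $j\le k$, and $|w_j|\le Cj^22^j$ for $j>k$.

The power series of Lemma 1 has radius at least $4$. It therefore converges uniformly, together with two derivatives, for $|x-y_i|\le2$. Applying $\Lambda_\tau$ term by term, the integrand in (9) becomes

$$
\sum_{j\ge k+1}\ \sum_iw_j(y_i)\,b_{ij}(y).
$$

For fixed $y$ the weights $w_j(y_i)$ are deterministic, so (4) applies. Since $2\sqrt s\le1/2$,

$$
|\psi'(\tau)|\le\frac{C\sqrt{\mathcal E}}{\sqrt{c\tau}}\sum_{j\ge k+1}j^22^js^{(j-2)/2}\le\frac{C'}{\sqrt\tau}\sqrt{\mathcal E\,s^{k-1}} .
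$$

The singularity at zero is integrable, and thus $|\psi(1)-\psi(0)|\le2C'\sqrt{\mathcal Es^{k-1}}$.

Here $\psi(0)$ is the probability of $\mathcal A$ under $\nu$. The path starting at $\nu'$ has the same $c$ and $\rho_1$, hence the same $\psi(1)$. The triangle inequality and a supremum over $\mathcal A$ complete the proof. ∎

## Appendix C. Lower Bounds during a Stall

Give the procedure $N=B$ modifications at no cost. Under Assumption 2, an evaluation of $S_r$ on task $t_r$ can be realized as

$$
\mathbf 1\{d(t_r)+O_r>0\},\qquad O_r=\langle x_r,Y\rangle+\zeta_r,\qquad x_r=\alpha\gamma\mathbf 1_{S_r}.
$$

Pad unused runs with $x_r=0$. Every procedure is then a function of an adaptive design with $\sum_rx_{ri}^2\le s:=\alpha^2B\gamma^2$. If its assemblies have at most $M$ members, the design is $(s,Ms)$-bounded. Let $\mathcal F$ be generated by the seed and all the $O_r$.

**Lemma 4.** *For an integer $h\ge1$, let $\varepsilon_h$ be the maximum, over $|S|\le h$, of the total variation distance between the law of $Y_S$ given $\mathcal F$ and its prior law. Then*

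$$
\mathbb E\varepsilon_h\le4h\sqrt{2s\log(2N)}+4h^2s .
$$

*If $m_1=m_1(\nu)<0$ and $S$ is $\mathcal F$-measurable, then on $\{S\ne\varnothing\}$,*

$$
\mathbb P\Bigl(\frac1{|S|}\sum_{i\in S}Y_i\ge\frac{m_1}2\Bigm|\mathcal F\Bigr)\le\frac{32}{m_1^2}\Bigl(\frac1{|S|}+\varepsilon_2\Bigr). \tag{10}
$$

**Proof.** Put $\xi_i=\sum_rx_{ri}\zeta_r$. The exponential martingale gives $\mathbb Ee^{z\xi_i}\le e^{z^2s/2}$ for all real $z$. Hence $\mathbb E\max_i|\xi_i|\le\sqrt{2s\log(2N)}$.

Changing at most $h$ coordinates of the true $Y$ within $[-1,1]$ changes the log-likelihood by at most

$$
\delta:=2h\max_i|\xi_i|+2h^2s .
$$

Given $\mathcal F$ and the coordinates outside $S$, the posterior of $Y_S$ thus has density at least $e^{-2\delta}$ relative to its prior. Their distance is at most $2\delta$. Averaging over the other coordinates gives $\varepsilon_h\le\mathbb E[2\delta\mid\mathcal F]$, which proves the first claim.

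For $i\ne i'$, the product $(Y_i-m_1)(Y_{i'}-m_1)$ has prior mean zero and absolute value at most $4$. Its posterior mean is at most $8\varepsilon_2$. The posterior second moment of $|S|^{-1}\sum_{i\in S}(Y_i-m_1)$ is consequently at most $4/|S|+8\varepsilon_2$. Markov's inequality gives (10). ∎

**Proof of Theorem 1(i).** Because $m_1<0$, each probability defining $q$ is less than one, and these probabilities tend to zero. Hence $q<1$. If $q=0$, no assembly improves the agent and the claim is immediate.

Otherwise fix an integer $h\ge32/(qm_1^2)$, and let $S$ be the adopted assembly. If $|S|\le h$, its posterior probability of improving the agent is at most $q+\varepsilon_h$. If $|S|>h$, (10) bounds this probability by $q+32\varepsilon_2/m_1^2$. The budget condition gives $s\log(2N)\to0$, so Lemma 4 yields

$$
\mathbb P(\text{adopt an improvement})\le q\,\mathbb P(\text{adopt})+o(1).
$$

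The left side is at least $\mathbb P(\text{adopt})-\beta$. Rearranging proves the claim. ∎

**Proof of Theorem 3.** *Case $k=0$.* Every assembly has at most $B$ members. For any $y\in[-1,1]^N$, the divergence between the transcripts under $y$ and under the zero vector is at most $\alpha^2B^3\gamma^2/2\to0$. Pinsker's inequality and averaging over $y$ prove the claim.

*Case $k=1$.* Apply Theorem 4 with $\mathcal E=Bs=\alpha^2B^2\gamma^2\to0$.

*Case $k\ge2$.* Here $s\log(2N)\to0$, and $B\le\gamma^{-2}$ for small $\gamma$. Put

$$
M=\frac{6\sqrt{\log(1/\gamma)}}{\alpha|m_1|\gamma}.
$$

Call an assembly *large* if it has more than $M$ members. Let $S^*$ be the first large assembly whose run succeeds, with $S^*=\varnothing$ if there is none. This set is $\mathcal F$-measurable.

By (10), the probability that $S^*$ is nonempty and has average $Y_i$ at least $m_1/2$ tends to zero. If $S^*$ is nonempty and its average is smaller, then some $\zeta_r$ exceeds $3\sqrt{\log(1/\gamma)}-d_0$. That event has probability at most

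$$
B\,\Phi\bigl(d_0-3\sqrt{\log(1/\gamma)}\bigr)\to0 .
$$

Modify the procedure so that it records a failure for every large assembly without measuring it. Under both $\nu$ and $\nu'$, the modified and original transcripts agree with probability tending to one. The modified design is $(s,Ms)$-bounded. By Theorem 4, the squared distance between its two transcript laws is at most a constant times

$$
Ms^k=O\Bigl(\sqrt{\log(1/\gamma)}\,\bigl(B/B_{k+1}\bigr)^k\Bigr)=O\Bigl(\bigl(B\ell_\gamma/B_{k+1}\bigr)^k\Bigr)\to0 .
$$

All these bounds are uniform over procedures. ∎

## Appendix D. Reachability and Diagnosis

**Proof of Theorem 5.** (i) Run Procedure 1 and set $\varepsilon=\omega^{-1/8}$. For each $I$, report the infimum and supremum of $\nu'(I)$ over laws satisfying $\|\mathbf m(\nu')-\widehat{\mathbf m}\|\le\varepsilon$. Report $[0,1]$ if there is no such law.

By Theorem 2 and Markov's inequality, $\|\mathbf m(\nu)-\widehat{\mathbf m}\|\le\varepsilon$ with probability tending to one, uniformly in $\nu$. On this event, every reported interval contains $[\underline P_k(I),\overline P_k(I)]$, and hence $\nu(I)$.

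If $\nu$ has more than $k$ support points, Lemma 2 gives a closed ball of some radius $r_0>0$ around $\mathbf m(\nu)$ inside $\mathcal M_k$. On the same event, every admitted law $\nu'$ has moment vector within $2\varepsilon$ of $\mathbf m(\nu)$. Mix $\nu'$ with a law whose moment vector lies on the opposite side of this ball. A mixing weight of at most $2\varepsilon/r_0$ restores the moments of $\nu$. Therefore

$$
\underline P_k(I)-2\varepsilon/r_0\le\nu'(I)\le\overline P_k(I)+2\varepsilon/r_0
$$

for every $I$, which proves uniform convergence.

(ii) Choose a law $\nu'$ with the same first $k$ moments as $\nu$ and with $\nu'(I)\ge\overline P_k(I)-\varepsilon$. Coverage under $\nu'$ and Theorem 3 give

$$
\mathbb P_\nu\bigl(\widehat U\ge\overline P_k(I)-\varepsilon\bigr)\ge1-\beta-o(1).
$$

The same argument applies to $\widehat L$. A union bound completes the proof. ∎

**Proof of Theorem 6.** (i) The polynomial $Q(y)=T_k(1+2y)$ takes values in $[-1,1]$ on $[-1,0]$ and increases from $1$ on $[0,1]$. Under $H_{\rm gen}$, we have $\int Q\,d\nu\le1$. Under $H_{\rm val}$,

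$$
\int Q\,d\nu\ge p\,T_k(1+2\lambda)-(1-p)>1 .
$$

Theorem 2 estimates this integral consistently and uniformly in $\nu$. Compare the estimate with the midpoint of the two bounds.

(ii) If $k=1$, apply Theorem 3 with no matching moments to $\delta_0$ and $\delta_1$.

Otherwise put $j=k-1$ and $T=T_j(1+2\lambda)\le2/p-1$. Take the nodes

$$
z_i=\frac{\cos(i\pi/j)-1}{2}\in[-1,0],\qquad i=0,\dots,j .
$$

Let $l_i$ be their Lagrange basis polynomials evaluated at $\lambda$. Then $Q(\lambda)=\sum_il_iQ(z_i)$ for every polynomial $Q$ of degree at most $j$. The nodes decrease and lie below $\lambda$, so $l_i$ has sign $(-1)^i$. Taking $Q=1$ and $Q(y)=T_j(1+2y)$ gives $\sum_il_i=1$ and $\sum_i|l_i|=T$. Hence

$$
\nu_0=\frac2{T+1}\sum_{i\text{ even}}l_i\delta_{z_i},\qquad
\nu_1=\frac2{T+1}\Bigl(\delta_\lambda+\sum_{i\text{ odd}}|l_i|\delta_{z_i}\Bigr)
$$

are probability laws with the same first $j$ moments. The first satisfies $H_{\rm gen}$. The second satisfies $H_{\rm val}$ because $2/(T+1)\ge p$. If $j\ge2$, then $\nu_0$ gives positive mass to $z_2<0$, so the common mean is negative.

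Theorem 3 gives $\operatorname{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\to0$. The diagnosis error is at least one minus this distance. ∎

**Proof of Proposition 1.** Write $\ell=\log(1/\gamma)$.

(i) Generate $N=\lceil\ell/p\rceil$ modifications and split them into $O(1+N\gamma)$ groups of size at most $1/\gamma$. On each group, perform one voting round whose length $n$ is the least odd integer at least $\gamma^{-2}\ell^4$. Report $H_{\rm val}$ if some modification has average vote above $\gamma/\ell$.

By Hoeffding's inequality, all average votes are within $\gamma/\ell$ of their conditional means, except with probability at most $2Ne^{-\ell^2/2}\to0$. Under $H_{\rm gen}$, all these means are nonpositive by (2). Under $H_{\rm val}$, with probability at least $1-\gamma$, one of them is at least $f_*\lambda\gamma$. This exceeds $2\gamma/\ell$ for small $\gamma$. The cost is $O\bigl((\gamma^{-2}+\gamma^{-1-b})\ell^5\bigr)$, which is eventually at most $B$.

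(ii) If $a<2$, choose a fixed $p_0$ whose threshold in Theorem 6 has exponent greater than $a$. Eventually $p\le p_0$, and decreasing $p$ enlarges $H_{\rm val}$. Theorem 6(ii) applies.

It remains to treat $2\le a<1+b$. Take $\nu_0=\delta_{-1}$ and $\nu_1=(1-p)\delta_{-1}+p\delta_1$. Let $\operatorname{kl}$ denote Bernoulli divergence. Convexity and the chain rule give

$$
\operatorname{KL}(\mathbb P_{\nu_0}\|\mathbb P_{\nu_1})\le B\sup_{S,t}\ \mathbb E\operatorname{kl}\bigl(\Phi(z),\Phi(z+2\alpha\gamma K)\bigr), \tag{11}
$$

where $z=d(t)-\alpha\gamma|S|$ and $K\sim\operatorname{Bin}(|S|,p)$. The count is binomial because the chain rule averages over transcripts drawn under $\nu_0$, independently of the alternative vector. By data processing from Gaussian observations, the divergence inside the expectation is at most $2\alpha^2\gamma^2K^2$.

If $|S|\le\ell/\gamma$, then $|S|p\to0$ because $b>1$. The expectation is therefore $O(p\gamma\ell)$.

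If $\ell/\gamma<|S|\le B$, the event $K>|S|/4$ has probability at most $e^{-|S|/32}$ once $p\le1/8$. Outside this event, both success probabilities are at most $\Phi(d_0-\alpha\ell/2)$. Since $\operatorname{kl}(x,x')\le-\log(1-x')$ for $x\le x'$, the expectation is smaller than every power of $\gamma$.

Thus (11) is $O(Bp\gamma\ell)+o(1)\to0$, and Pinsker's inequality proves (ii).

Finally, if every assembly has $|S|\le1$, then $\mathbb EK^2\le p$. For any $p$ and $B$, (11) is then at most $2\alpha^2Bp\gamma^2$, which proves the last claim. ∎
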